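# A short proof of the Li–Terlaky iteration bound for large neighborhood path-following in semidefinite optimization, without the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Terlaky proved that their path-following algorithm for semidefinite optimization, started at a feasible point of the large neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$, needs $O(\eta\sqrt{\kappa_\infty n}\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$ iterations. Here $\kappa_\infty\ge1$ is a condition number determined by the scaling matrices. We give a short, self-contained proof under their assumptions: $\eta\ge1$, fixed parameters $0<\frac34\tau_1\le\tau_2<\tau_1\le\frac49$, centering parameter $\tau_1$, and scalings from the commutative class.

The proof expresses the primal and the dual direction through one matrix and then completes a square. No condition number appears, so with explicit step lengths we obtain the stronger bound $O(\eta\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$. In particular, this algorithm has the same iteration bound with the H..K..M directions as with the Nesterov–Todd direction.

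**Keywords:** semidefinite optimization, interior point methods, large neighborhood, Ai–Zhang direction, commutative class.

## 1 Introduction

Primal-dual interior point methods (IPMs) for semidefinite optimization (SDO) have to symmetrize the Newton equation. Zhang [15] described a family of symmetrizations indexed by a scaling matrix $P$. Monteiro and Zhang [10] analyzed long-step methods for its *commutative class*, in which $PXSP^{-1}$ is symmetric. This class contains the two H..K..M directions [2, 3, 9] and the Nesterov–Todd (NT) direction [11].

In large neighborhoods, the classical bounds depend on which direction is used. Monteiro [9] obtained $O(n^{3/2}\log\frac1\epsilon)$ iterations for H..K..M. The bound $O(n\log\frac1\epsilon)$ was reached by changing the direction, in [10] and independently by Sturm and Zhang [14].

For monotone linear complementarity problems, Ai and Zhang [1] brought the large neighborhood bound down to order $\sqrt n$. They split the right-hand side of the Newton equation by sign and gave each part its own step length. Li and Terlaky [4] carried this over to SDO. Their main result [4, Theorem 5.15] is the bound $O(\eta\sqrt{\kappa_\infty n}\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$, where $\kappa_\infty=1$ for NT and $\kappa_\infty=O(n)$ for H..K..M.

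Later work includes second-order correctors [5, 12], infeasible starts [6] and symmetric cones [6, 13]. The dependence on the scaling persists. The bounds in [12] have order $\sqrt n$ for NT and order $n$ for H..K..M. The two algorithms of [13] have bounds containing the square root and the fourth root of the condition number.

This paper gives a short proof of the theorem of Li and Terlaky, and the proof also removes $\kappa_\infty$. We know of no earlier proof of the bound without this factor. The analysis in [4] follows [10]: it bounds the product $\Delta X\Delta S$, which is where the condition number enters, and then passes from the symmetric part of the new product $XS$ to its eigenvalues. We do neither. Our argument has three steps.

1. In coordinates where $X=I$, both directions are given by a single matrix $Z$ with $Z_{ij}Z_{ji}\ge0$.
2. This sign condition and the orthogonality of the directions bound $Z$.
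3. Completing a square bounds the new proximity measure directly, using only the order on symmetric matrices.

As a result, the proof needs no Kronecker products, no Schur triangulation and no inequalities for positive parts under similarity. It also needs no continuity argument for positive definiteness and no quantitative lower bound on the new duality gap. The two conditions that define the neighborhood are checked together.

Several ingredients are borrowed, and we prove them where they are used. The ratio of the two step lengths, the gap estimate in Lemma 5.3 and the estimate of the right-hand side in (5.7) come from [1, 4]. Simultaneous diagonalization is the standard tool of [8, 10]. Writing a direction as the symmetric part of a nonsymmetric matrix goes back to Kojima, Shindoh and Hara [3]. Lemma 5.2 is a matrix version of a familiar estimate from linear optimization, see [7].

Sections 2, 3 and 4 describe the problem, the neighborhood and the algorithm. Section 5 contains the proof, and Section 6 concludes.

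### 1.1 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$, $\mathcal S^n_{++}$ | real symmetric, and symmetric positive definite, $n\times n$ matrices |
| $M\preceq B$ | $B-M$ is positive semidefinite |
| $\Vert M\Vert$, $\Vert M\Vert_F$ | spectral norm and Frobenius norm |
| $M^+$, $M^-$ | $M\in\mathcal S^n$ with each eigenvalue $\lambda$ replaced by $\max\{\lambda,0\}$, respectively $\min\{\lambda,0\}$ |
| $H_P(M)$ | the symmetric part $\frac12[PMP^{-1}+(PMP^{-1})^T]$ |

Thus $M=M^++M^-$ and $M^-\preceq0\preceq M^+$.

## 2 Semidefinite Optimization Problem

Let $C\in\mathcal S^n$ and $b\in\mathbb R^m$, and let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent. The primal and dual problems are

$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

We write $\mathcal F^0$ for the set of feasible triples $(X,y,S)$ with $X,S\succ0$. The duality gap of such a triple is $\mathrm{Tr}(XS)$, and we put $\mu_g=\mathrm{Tr}(XS)/n$.

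## 3 Neighborhood

Throughout, we make the assumptions of [4, Theorem 5.15]:

$$\eta\ge1,\qquad 0<\tau_2<\tau_1\le\tfrac49,\qquad \delta:=\tau_1-\tau_2\le\tfrac14\tau_1. \tag{3.1}$$

In the notation of [4], $\delta=\beta\tau_1$. These assumptions imply $\delta\le\frac19$, $\delta\le\frac13\tau_2$ and $\tau_1\le\frac43\tau_2$.

The neighborhood $\mathcal N(\tau_1,\tau_2,\eta)$ consists of the points of $\mathcal F^0$ that satisfy

$$\lambda_{\min}(XS)\ge\tau_2\mu_g\quad\text{and}\quad\big\|[\tau_1\mu_gI-X^{1/2}SX^{1/2}]^+\big\|_F\le\eta\delta\mu_g .$$

The first condition says that the same positive part has spectral norm at most $\delta\mu_g$. We therefore introduce the norm

$$\|M\|_\eta:=\max\{\|M\|,\ \|M\|_F/\eta\}.$$

A point of $\mathcal F^0$ lies in $\mathcal N(\tau_1,\tau_2,\eta)$ if and only if

$$\big\|[\tau_1I-M]^+\big\|_\eta\le\delta, \tag{3.2}$$

where $M$ is any symmetric matrix similar to $XS/\mu_g$. For all square matrices $M$ and $T$,

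$$\|M\|_\eta\le\|M\|_F,\qquad\|T^TMT\|_\eta\le\|T\|^2\|M\|_\eta. \tag{3.3}$$

We need only one fact about positive parts.

**Lemma 3.1** *If $M,B\in\mathcal S^n$ and $M\preceq B$, then $\|M^+\|_\eta\le\|B\|_\eta$.*

**Proof.** In an orthonormal eigenbasis of $M$, the matrix $M^+$ is diagonal and $0\le(M^+)_{ii}\le|B_{ii}|$. Now use $\max_i|B_{ii}|\le\|B\|$ and $\sum_iB_{ii}^2\le\|B\|_F^2$. ∎

## 4 Search Direction

The scaling matrix is taken from the commutative class

$$\mathcal P(X,S)=\{P\in\mathcal S^n_{++}:\ PXSP^{-1}\in\mathcal S^n\}.$$

The H..K..M scalings are $P=X^{-1/2}$ and $P=S^{1/2}$. The NT scaling is the one with $PXP=P^{-1}SP^{-1}$.

For step lengths $\alpha=(\alpha_-,\alpha_+)\in[0,1]^2$, the displacement $(\Delta X,\Delta y,\Delta S)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ solves

$$\mathrm{Tr}(A_i\Delta X)=0\quad(i=1,\dots,m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0, \tag{4.1}$$

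$$H_P(\Delta XS+X\Delta S)=\alpha_-[\tau_1\mu_gI-H_P(XS)]^-+\alpha_+[\tau_1\mu_gI-H_P(XS)]^+. \tag{4.2}$$

This system has exactly one solution, as we confirm after Lemma 5.2. By linearity, the solution is the combination, with coefficients $\alpha_-$ and $\alpha_+$, of the two directions used in [4]. We write

$$(X(\alpha),y(\alpha),S(\alpha))=(X+\Delta X,\ y+\Delta y,\ S+\Delta S),\qquad\mu_g(\alpha)=\mathrm{Tr}(X(\alpha)S(\alpha))/n.$$

By (4.1), the new point satisfies the linear constraints, and $\mathrm{Tr}(\Delta X\Delta S)=0$.

The algorithm of [4] accepts any step that stays in the neighborhood and reduces the gap sufficiently. We make the second requirement explicit:

$$\mu_g(\alpha)\le\Big(1-\frac{\theta\sqrt\delta}{18\,\eta\sqrt n}\Big)\mu_g. \tag{4.3}$$

Here $\theta\in(0,1]$. The main case is $\theta=1$. Smaller values accommodate more cautious step rules, such as the one in the proof in [4].

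**Algorithm 1** (Li and Terlaky [4], with the test (4.3))

**Input:** parameters satisfying (3.1); $\theta\in(0,1]$; a point $(X,y,S)=(X^0,y^0,S^0)\in\mathcal N(\tau_1,\tau_2,\eta)$; an accuracy $0<\epsilon<\mathrm{Tr}(X^0S^0)$.

**While** $\mathrm{Tr}(XS)>\epsilon$:

1. Choose any $P\in\mathcal P(X,S)$.
2. Solve (4.1)–(4.2) for $\alpha=(1,0)$ and for $\alpha=(0,1)$.
3. Choose any $\alpha$ that satisfies (4.3) and $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N(\tau_1,\tau_2,\eta)$.
4. Replace $(X,y,S)$ by $(X(\alpha),y(\alpha),S(\alpha))$.

The task is to show that Step 3 can always be carried out.

## 5 Complexity Analysis

In Sections 5.1 and 5.2, we fix $(X,y,S)\in\mathcal N(\tau_1,\tau_2,\eta)$, a matrix $P\in\mathcal P(X,S)$, and a solution of (4.1)–(4.2).

### 5.1 Scaling Procedure

The positive definite matrices $PXP$ and $P^{-1}SP^{-1}$ have a symmetric product, so they commute. Hence there are an orthogonal matrix $Q$ and positive diagonal matrices $\Xi=\mathrm{diag}(x_i)$ and $\Lambda=\mathrm{diag}(\lambda_i)$ such that

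$$PXP=Q\Xi Q^T,\qquad PXSP^{-1}=\mu_gQ\Lambda Q^T.$$

Put $L=P^{-1}Q\Xi^{1/2}$. Then $X=LL^T$ and $S=\mu_gL^{-T}\Lambda L^{-1}$. Define $U,V\in\mathcal S^n$ by

$$X(\alpha)=L(I+U)L^T,\qquad S(\alpha)=\mu_gL^{-T}(\Lambda+V)L^{-1}, \tag{5.1}$$

and define the diagonal matrices

$$R=\tau_1I-\Lambda,\qquad D=\mathrm{diag}(d_i)=\alpha_-R^-+\alpha_+R^+.$$

Since $\Lambda$ is similar to $XS/\mu_g$ and $\mathrm{Tr}(\Delta X\Delta S)=0$, we have

$$\mathrm{Tr}\,\Lambda=n,\quad\Lambda\succeq\tau_2I,\quad\|R^+\|_\eta\le\delta,\quad0\preceq-R^-\preceq\Lambda,\quad\mathrm{Tr}(UV)=0. \tag{5.2}$$

The following lemma records all that we use about the Newton equation.

**Lemma 5.1** *There is a matrix $Z\in\mathbb R^{n\times n}$ with $Z_{ij}Z_{ji}\ge0$ for all $i,j$ such that*

$$U=Z+Z^T,\qquad V=D-Z^T\Lambda-\Lambda Z. \tag{5.3}$$

**Proof.** We have $\Delta XS+X\Delta S=\mu_gL(U\Lambda+V)L^{-1}$ and $PL=Q\Xi^{1/2}$. The right-hand side of (4.2) is $\mu_gQDQ^T$. Thus (4.2) reads $H_{\Xi^{1/2}}(U\Lambda+V)=D$, that is,

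$$\tfrac12\sqrt{x_i/x_j}\,(\lambda_jU_{ij}+V_{ij})+\tfrac12\sqrt{x_j/x_i}\,(\lambda_iU_{ij}+V_{ij})=D_{ij}.$$

Multiply by $2\sqrt{x_ix_j}/(x_i+x_j)$. The right-hand side does not change, because $D$ is diagonal. We obtain

$$V_{ij}+\frac{x_i\lambda_j+x_j\lambda_i}{x_i+x_j}\,U_{ij}=D_{ij}. \tag{5.4}$$

Hence $Z_{ij}=\dfrac{x_j}{x_i+x_j}\,U_{ij}$ has all the stated properties. ∎

The coefficient in (5.4) is a weighted mean of $\lambda_i$ and $\lambda_j$. It is the arithmetic mean for $P=X^{-1/2}$, the geometric mean for NT, and the harmonic mean for $P=S^{1/2}$. The weights play no further role, which is why the final bound does not depend on $P$.

### 5.2 Technical Results

We first bound $Z$ by the right-hand side of the Newton equation.

**Lemma 5.2** *The quantity $\omega:=\|\Lambda^{1/2}Z\|_F^2$ satisfies $\omega\le\frac14\sum_id_i^2/\lambda_i$.*

**Proof.** By (5.2) and (5.3),

$$0=\tfrac12\mathrm{Tr}(UV)=\sum_id_iZ_{ii}-\omega-\sum_{i,j}\lambda_iZ_{ij}Z_{ji}.$$

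All terms of the last sum are nonnegative. Keeping only those with $i=j$ gives

$$\omega\le\sum_i(d_iZ_{ii}-\lambda_iZ_{ii}^2)\le\sum_i\frac{d_i^2}{4\lambda_i}.\qquad∎$$

For $\alpha=0$, the lemma forces $Z=0$. Then $\Delta X=\Delta S=0$, and $\Delta y=0$ by the independence of the $A_i$. So the square linear system (4.1)–(4.2) is nonsingular.

Next we estimate the gap. As in [4], we couple the step lengths by

$$\alpha_-=\alpha_+\eta\sqrt{\delta/n}. \tag{5.5}$$

**Lemma 5.3** *If (5.5) holds, then $\mu_g(\alpha)\le(1-\frac29\alpha_-)\mu_g$.*

**Proof.** By (5.1), (5.2) and the diagonal entries of (5.4),

$$n\,\mu_g(\alpha)/\mu_g=\mathrm{Tr}\big((I+U)(\Lambda+V)\big)=n+\alpha_-\mathrm{Tr}\,R^-+\alpha_+\mathrm{Tr}\,R^+.$$

Here $\mathrm{Tr}\,R^-\le\mathrm{Tr}\,R=(\tau_1-1)n\le-\frac59n$. By the Cauchy–Schwarz inequality,

$$\alpha_+\mathrm{Tr}\,R^+\le\alpha_+\sqrt n\,\eta\delta=\alpha_-n\sqrt\delta\le\tfrac13\alpha_-n.$$

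The claim follows from $\frac59-\frac13=\frac29$. ∎

We come to the main step of the proof.

**Proposition 5.4** *If (5.5) holds and $0<\alpha_+\le1/(4\eta^2)$, then $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N(\tau_1,\tau_2,\eta)$.*

**Proof.** *The size of the step.* The hypotheses give

$$\alpha_+\le\tfrac14,\qquad\alpha_-\le\tfrac1{12}. \tag{5.6}$$

The diagonal matrices $R^-$ and $R^+$ have disjoint supports. Lemma 5.2, (5.2) and $\delta\le\tau_2/3$ therefore yield

$$\omega\le\frac14\Big(\alpha_-^2n+\frac{\alpha_+^2\eta^2\delta^2}{\tau_2}\Big)\le\frac{\alpha_+^2\eta^2\delta}{3}\le\frac{\alpha_+\delta}{12}. \tag{5.7}$$

Consequently,

$$\|Z\|_F^2\le\frac{\omega}{\tau_2}\le\frac{\alpha_+}{36},\qquad\|U\|_F\le2\|Z\|_F\le\frac16. \tag{5.8}$$

In particular, $\frac56I\preceq I+U\preceq\frac76I$, so $X(\alpha)\succ0$. Put

$$Y=(I+U)^{1/2},\qquad M=Y(\Lambda+V)Y.$$

By (5.1), the symmetric matrix $M$ is similar to $X(\alpha)S(\alpha)/\mu_g$.

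*Completing the square.* Substituting $\Lambda=\tau_1I-R$ in (5.3) gives

$$\Lambda+V=\tau_1(I-U)-(R-D-Z^TR-RZ).$$

Since $Y(I-U)Y=I-U^2$, it follows that

$$\tau_1I-M=\tau_1U^2+Y(R-D-Z^TR-RZ)Y. \tag{5.9}$$

The matrix in parentheses is the sum of the two matrices

$$cK-Z^TK-KZ=\tfrac1c\,(cI-Z)^TK(cI-Z)-\tfrac1c\,Z^TKZ$$

obtained for $(c,K)=(1-\alpha_+,R^+)$ and $(c,K)=(1-\alpha_-,R^-)$. For $K=R^+$, the second term on the right is negative semidefinite. For $K=R^-$, the first term is. Dropping these two terms and using $-R^-\preceq\Lambda$, we get

$$\tau_1I-M\ \preceq\ B:=T^TR^+T+\tau_1U^2+\frac{YZ^T\Lambda ZY}{1-\alpha_-},\qquad T:=\frac{((1-\alpha_+)I-Z)\,Y}{\sqrt{1-\alpha_+}}. \tag{5.10}$$

*The norm of $B$.* By $Z+Z^T=U$, (5.6) and (5.8),

$$T^TT=I-U^2-Y\Big(\alpha_+I-\frac{Z^TZ}{1-\alpha_+}\Big)Y\ \preceq\ I-\tfrac{26}{27}\alpha_+Y^2\ \preceq\ \big(1-\tfrac23\alpha_+\big)I.$$

Hence $\|T^TR^+T\|_\eta\le(1-\frac23\alpha_+)\delta$ by (3.3) and (5.2). By (5.6)–(5.8), the Frobenius norms of the other two terms of $B$ add up to at most

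$$\frac{4\tau_1}{\tau_2}\,\omega+\frac{\|Y\|^2}{1-\alpha_-}\,\omega\ \le\ \Big(\frac{16}3+\frac{14}{11}\Big)\omega\ \le\ 8\omega\ \le\ \tfrac23\alpha_+\delta.$$

Therefore $\|B\|_\eta\le\delta$.

*The new point.* From (5.10) and $\|B\|\le\delta$ we obtain $M\succeq\tau_2I$. Thus $S(\alpha)\succ0$, and the new point lies in $\mathcal F^0$. By Lemma 5.3, the ratio $\nu=\mu_g(\alpha)/\mu_g$ lies in $(0,1]$, so

$$\tau_1I-M/\nu\ \preceq\ \tau_1I-M\ \preceq\ B.$$

Lemma 3.1 gives $\|[\tau_1I-M/\nu]^+\|_\eta\le\delta$. Since $M/\nu$ is similar to $X(\alpha)S(\alpha)/\mu_g(\alpha)$, this is condition (3.2) for the new point. ∎

### 5.3 Polynomial Complexity

**Theorem 5.5** *Assume (3.1), let $\theta\in(0,1]$, and let $(X^0,y^0,S^0)\in\mathcal N(\tau_1,\tau_2,\eta)$. At each iteration, let $P\in\mathcal P(X,S)$ be arbitrary. Then the step*

$$(\alpha_-,\alpha_+)=\theta\,\Big(\frac{\sqrt\delta}{4\eta\sqrt n},\ \frac1{4\eta^2}\Big) \tag{5.11}$$

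*always meets the requirements of Step 3. For every choice of steps meeting them, Algorithm 1 stops with $\mathrm{Tr}(XS)\le\epsilon$ after at most*

$$\left\lceil\frac{18\,\eta\sqrt n}{\theta\sqrt{\tau_1-\tau_2}}\,\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\right\rceil$$

*iterations. For $\theta=1$ and fixed $\tau_1,\tau_2$, this is $O\big(\eta\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\big)$.*

**Proof.** Put $\sigma=\theta\sqrt\delta/(18\eta\sqrt n)$. The step (5.11) satisfies (5.5), and $\frac29\alpha_-=\sigma$. It stays in the neighborhood by Proposition 5.4 and satisfies (4.3) by Lemma 5.3. After $k$ accepted steps, the gap is at most $e^{-k\sigma}\,\mathrm{Tr}(X^0S^0)$. ∎

Any step that stays in the neighborhood and gives a gap no larger than that of (5.11) is also accepted. In particular, the theorem applies with $\theta=1$ to the exact plane search [4, (4.10)].

We now recover [4, Theorem 5.15]. There, $\kappa_\infty$ is the supremum, over the iterations, of the condition number of

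$$G=(\widetilde S\otimes I+I\otimes\widetilde S)^{-1}(\widetilde X\otimes I+I\otimes\widetilde X),\qquad\widetilde X=PXP,\quad\widetilde S=P^{-1}SP^{-1}.$$

We use only that $\kappa_\infty\ge1$. Both of the following corollaries are immediate from Theorem 5.5.

**Corollary 5.6** (Li and Terlaky) *Under the assumptions of Theorem 5.5, let $\tau_1,\tau_2$ be fixed and $\kappa_\infty<\infty$. For every $\theta\in[\kappa_\infty^{-1/2},1]$, Algorithm 1 stops with $\mathrm{Tr}(XS)\le\epsilon$ after $O\big(\eta\sqrt{\kappa_\infty n}\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\big)$ iterations.*

**Corollary 5.7** *Under the assumptions of Theorem 5.5, let $\tau_1,\tau_2$ be fixed and $\theta=1$. With the NT scaling or either H..K..M scaling, Algorithm 1 needs $O\big(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\big)$ iterations if $\eta$ is constant, and $O\big(n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon}\big)$ iterations if $\eta=O(\sqrt n)$.*

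For H..K..M, these bounds improve on [4, Corollaries 5.16 and 5.17] by a factor of $\sqrt n$.

**Remark 5.8** The proof in [4] uses the step $\alpha_+=1/(\sqrt{\kappa_\infty}\,\hat\eta^2)$, $\alpha_-=\alpha_+\hat\eta\sqrt{\delta/n}$. Here $\hat\eta\in[1,\eta]$ is the least value for which the current point lies in $\mathcal N(\tau_1,\tau_2,\hat\eta)$. Lemma 5.3, applied with $\hat\eta$, shows that this step passes the test (4.3) with $\theta=\kappa_\infty^{-1/2}$. So Corollary 5.6 also covers runs that use it.

Proposition 5.4, applied with $\hat\eta$, is the analogue of [4, Proposition 5.14] with the constant $4$ in place of $\sqrt{\mathrm{cond}(G)}$. When $\mathrm{cond}(G)<16$, the steps that it certifies are shorter than those of [4] by a factor of at most four. This affects only the absolute constant in the iteration bound.

## 6 Conclusions and Further Works

The theorem of Li and Terlaky follows from the representation (5.3), the orthogonality of the two directions, and the identity (5.9). After (5.3), the scaling matrix enters only through the sign condition $Z_{ij}Z_{ji}\ge0$. Under the assumptions (3.1), one iteration bound therefore holds for the whole commutative class.

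The argument uses feasibility to obtain $\mathrm{Tr}(UV)=0$, and it uses a nonsymmetric matrix $Z$. We have not treated infeasible starts or general symmetric cones. It is natural to ask whether the condition number can be removed in those settings too.
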